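# On false alignments in combinatorial compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—An alignment decoder fixes a signal coefficient, once and for all, when a group of samples is proportional to the corresponding part of a column. We study noiseless recovery when a support of size $k$ is independent of the projection matrix but the values on it may depend on the matrix. For signal length $n\ge k\ln k$, we prove that such decoders need $(1-o(1))\,k\ln k/\ln\ln k$ samples, and we attain this bound, including its constant. The lower bound holds for every real matrix when a fixed family of alignments may be accepted in any order. For matrices in general position it holds under every fixed priority order. We then give a decoder that revises its estimates. For each fixed support, with high probability, it recovers all signals on that support from $(2+\epsilon)k$ samples. It uses a constant number of non-zeros per column and solves $O(k)$ local problems of constant size in exact arithmetic. The factor 2 is optimal.**

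Keywords: Compressed sensing, alignment, peeling, sparse projection matrices, lower bounds

## I. INTRODUCTION

In noiseless compressed sensing, a signal $x\in\mathbb R^n$ with at most $k$ non-zeros must be reconstructed from $y=Px$, where $P\in\mathbb R^{m\times n}$. Three families of exact methods are relevant here. Algebraic methods recover all such signals from $2k$ samples, but use dense matrices [2]. Expander methods recover all of them from $O(k\log(n/k))$ samples, with $O(\log(n/k))$ non-zeros per column [3][4]. Peeling methods need only $O(k)$ samples and $O(k)$ decoding steps [5][6], and even $(2+\epsilon)k$ samples suffice [7]. Their guarantee, however, concerns one signal, fixed before the matrix is drawn.

Abdolhosseini Moghadam and Radha [1] proposed a peeling decoder for sparse real matrices which detects isolated non-zeros through *alignments*. They exclude false alignments by a spark argument. This argument uses randomness only to control the positions of the non-zeros, so it addresses an intermediate guarantee:

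$$\text{for each } S \text{ with } |S|=k:\quad \Pr_P\big(\text{every } x \text{ supported in } S \text{ is recovered}\big)\to1. \tag{1}$$

Following [8], we call this *sectional* recovery. To obtain it, they replace each row by $Q=O(\log n)$ rows and arrive at $O(k\log n\log(n/k))$ samples. They suggest that the bound on $Q$ can be tightened, and their simulations with random values use $Q=2$.

We determine how far this can go. Let $\Lambda=\ln k/\ln\ln k$.

- For $n\ge k\ln k$, alignment decoders need $(1-o(1))k\Lambda$ samples. With a constant number $w$ of non-zeros per column they need $\Omega(\min\{n,k^{1+1/w}\})$ (Theorem 1). The matrix is arbitrary if alignments may be accepted in any order. Fixed priorities, such as "longest alignment first", are covered for matrices in general position, which include those of [1].
- Blocks of height $Q=(1+o(1))\Lambda$ give (1) with $(1+o(1))k\Lambda$ samples (Theorem 2).
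- A decoder that solves larger local problems and revises its estimates achieves (1) with $(2+\epsilon)k$ samples, constant column weight and $O(k)$ local solves of constant size, for every $n$ (Theorem 3).

The last result gives the sample count of [7] under the stronger guarantee (1). To our knowledge, a linear number of constant-size decoding steps with $O(k)$ samples and constant column weight was not known under (1) when $n/k\to\infty$.

The difficulty is that adversarial values can make a constant fraction of the local problems return false solutions. Recent set and multiset sketches [9][10] use checksums or fingerprints and treat an input that is independent of the hash functions. Houen, Pagh and Walzer [11] let a peeling decoder repair its own mistakes, but in their setting only $O(1)$ anomalies occur in expectation. False local solutions are also studied as *miscorrections* of product-like codes on random channels [12][13]. Worst-case analyses such as [14] handle them through the expansion of *all* small sets of columns. That property is unavailable here: for large $n$, our matrix has kernel vectors of constant weight. Our analysis uses a property of the true support only.

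Section II defines the decoders. Section III proves the lower bound and Section IV matches it. Section V presents the revising decoder, and Section VI concludes.

## II. A GENERAL FRAMEWORK FOR ALIGNMENT DECODERS

We use the notation of [1]. Write $[n]=\{1,\dots,n\}$. The set of rows in which column $i$ is non-zero is $\Omega_i$. For $l\subseteq[m]$, the set of columns having a non-zero in some row of $l$ is $\omega_l$. The submatrix with rows $l$ and columns $J$ is $P_{l,J}$.

A *test* is a pair $(i,l)$ with $\emptyset\ne l\subseteq\Omega_i$. An *alignment decoder* is Algorithm 1, specified by a family of tests and a positive integer *rank* for each test. The family and the ranks may depend on $P$ and $k$, but not on $y$. The rule of [1] gives equal rank to all tests with $|l|>|\Omega_i|/2$.

> **Inputs:** $P$, $y$ and a ranked family of tests
> **Output:** $\hat x$
> 1) Set $\hat y=y$ and $\hat x=0$. All coordinates are *open*.
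> 2) A test $(i,l)$ *fires* if $i$ is open and $\hat y_l=\alpha P_{l,i}$ for some $\alpha\neq0$. If no test fires, stop.
> 3) Take any firing test of least rank. Set $\hat x_i=\alpha$ and $\hat y\leftarrow\hat y-\alpha P_{:,i}$. Close all coordinates in $\omega_l$ and go to 2.

Algorithm 1. An alignment decoder.

A set $S$ is *safe* if every run outputs $x$ whenever $x$ is supported in $S$. Subsets of safe sets are safe.

We say that $P$ is in *general position* if, for all $i$ and all non-empty $l\subseteq\Omega_i$, the vector $P_{l,i}$ is not a combination of fewer than $|l|$ vectors $P_{l,j}$ with $j\neq i$. Independent Gaussian non-zeros give general position almost surely, for any zero pattern. The lower bound assumes:

**(H)** All tests have the same rank, or $P$ is in general position.

Consider a run that outputs $x$ correctly, and let $R$ be the current set of open coordinates in the support. Then $\hat y=P_{:,R}x_R$. Closed coordinates never change, so each accepted test must satisfy

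$$R\cap\omega_l=\{i\}. \tag{2}$$

Conversely, every test satisfying (2) fires.

Call a set $T$ *$r$-stuck* if no test $(i,l)$ of rank less than $r$ has $T\cap\omega_l=\{i\}$. As with stopping sets in coding theory, a union of $r$-stuck sets is $r$-stuck. Hence every $S$ has a largest $r$-stuck subset $C_r(S)$. This subset grows with $S$ and shrinks with $r$, and $C_1(S)=S$.

In a correct run on a signal with support $S$, we claim that

$$R=C_r(S)\ \text{ at the first moment when no test of rank less than } r \text{ fires}. \tag{3}$$

Indeed, until that moment only tests of rank less than $r$ are accepted. By (2), none of them can be the first to remove an element of $C_r(S)$. At that moment $R$ is itself $r$-stuck, which gives the other inclusion.

## III. A NECESSARY NUMBER OF SAMPLES

**Theorem 1.** *Let $k\to\infty$ and $n\ge k\ln k$. Consider any matrices $P\in\mathbb R^{m\times n}$ and alignment decoders satisfying (H). Suppose that either*

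*(i) $m\le(1-\epsilon)k\Lambda$ for a fixed $\epsilon\in(0,1)$, or*

*(ii) each column has at most $w$ non-zeros, for a fixed $w$, and $m=o(\min\{n,k^{1+1/w}\})$.*

*Then the fraction of $k$-subsets of $[n]$ that are safe tends to zero.*

Averaging over $P$ shows that no random matrix achieves (1) under these conditions.

The proof has three steps. Few samples force the decoder to use short tests. A short test can be falsified if a few other columns span it. Finally, a random support contains such columns.

Fix an integer $\tau\geq1$. For $i\notin S$, define

$$\lambda_S(i)=\sup\{r: i\in C_r(S\cup\{i\})\}.$$

Let $I(S)$ be the set of $i\notin S$ that have a test $(i,l)$ with $|l|\le\tau$ and rank at most $\lambda_S(i)$.

**Lemma 1.** *If $S$ is safe, then $i\in I(S\setminus\{i\})$ for all but at most $m/(\tau+1)$ elements $i\in S$. There are no exceptions if all columns have at most $\tau$ non-zeros.*

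*Proof:* Take a run on a signal with support $S$. Each $i\in S$ is recovered by some test $(i,l_i)$, say of rank $r$. At that moment no test of smaller rank fires. Thus $R$ is $r$-stuck and contains $i$, which gives $r\le\lambda_{S\setminus\{i\}}(i)$.

The sets $l_i$ are pairwise disjoint. Otherwise some $j$ recovered after $i$ would lie in $\omega_{l_i}$, contrary to (2). So at most $m/(\tau+1)$ of them have more than $\tau$ rows. The last claim follows from $l_i\subseteq\Omega_i$. ■

**Lemma 2.** *Assume (H). Let $S$, $J$ and $\{i\}$ be disjoint, and let $(i,l)$ be a test of rank $r$. Suppose that $\lambda_S(j)\ge r$ for all $j\in J\cup\{i\}$, and that $P_{l,i}$ lies in the column span of $P_{l,J}$. Then $S'=S\cup J\cup\{i\}$ is not safe.*

*Proof:* We may take $J$ minimal. Then the columns of $P_{l,J}$ are independent, and $P_{l,i}=P_{l,J}c$ with all entries of $c$ non-zero.

If all ranks are equal, let $x_J=c$ and let $x$ vanish elsewhere. The test $(i,l)$ fires immediately, and accepting it gives $\hat x_i=1\ne x_i$.

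If $P$ is in general position, then $|J|=|l|$ and $P_{l,J}$ is invertible. Put $C=C_r(S')$. By monotonicity, $C\supseteq J\cup\{i\}$. Define

$$x_i=1,\qquad x_S=\eta\mathbf 1,\qquad x_J=c-\eta P_{l,J}^{-1}P_{l,C\cap S}\mathbf 1,$$

with zeros elsewhere. For small $\eta>0$ the support is exactly $S'$, and $P_{l,C}x_C=2P_{l,i}$. If $S'$ were safe, then by (3) a run would reach $R=C$ with no test of rank less than $r$ firing. It could then accept $(i,l)$ and set $\hat x_i=2$, a contradiction. ■

The next proof samples from disjoint bases one after another, a device from matroid sampling [16].

**Lemma 3.** *Assume (H) and $|I(S)|\ge2sm$ for an integer $s\ge1$. Let $Z$ contain each column outside $S$ independently with probability $q$, and put $\rho=1-(1-q)^s$. Then*

$$\Pr(S\cup Z\text{ is safe})\le\exp\Big(-\Big\lfloor\frac m{\tau+1}\Big\rfloor\rho^{\tau+1}\Big). \tag{4}$$

*Proof:* Order $I(S)$ by non-increasing $\lambda_S$. To *inspect* a column is to reveal whether it belongs to $Z$. We perform $\lfloor m/(\tau+1)\rfloor$ trials, each inspecting at most $s(\tau+1)$ new columns. Before each trial, at least $sm+s$ columns of $I(S)$ are therefore uninspected.

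In a trial, scan these columns in order and keep each one that is independent of those already kept. This gives a set $B_1$. Repeat on the remaining columns to obtain disjoint sets $B_1,\dots,B_s$, each of size at most $m$. At least $s$ columns are left over, and we inspect $s$ of them. With probability $\rho$ one belongs to $Z$. If none does, the trial fails. Otherwise call it $i$, and take a test $(i,l)$ witnessing $i\in I(S)$.

Let $V_a\subseteq\mathbb R^l$ be spanned by the vectors $P_{l,j}$ with $j\in B_a$ preceding $i$. A column rejected in a scan lies in the span of the columns kept before it. Hence

$$V_1\supseteq V_2\supseteq\dots\supseteq V_s\ni P_{l,i}.$$

Start with $X_0=\{0\}$. For $a=1,\dots,s$, put $\delta_a=\dim(V_a+X_{a-1})-\dim X_{a-1}$. Choose $\delta_a$ columns of $B_a$ preceding $i$ whose restrictions to $l$ are independent modulo $X_{a-1}$, and inspect them. Form $X_a$ by adjoining the restrictions of those that belong to $Z$.

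Given the past, $\delta_a'=\dim(V_a+X_a)-\dim X_a$ has distribution $\mathrm{Bin}(\delta_a,1-q)$. Moreover, $\delta_1\le\tau$ and $\delta_{a+1}\le\delta'_a$. Thus $\delta_s'$ is stochastically dominated by $\mathrm{Bin}(\tau,(1-q)^s)$, and it is zero with probability at least $\rho^\tau$.

In that event $P_{l,i}\in X_s$. The columns generating $X_s$ belong to $Z$ and precede $i$, so Lemma 2 shows that $S\cup Z$ is not safe. Each trial has this outcome with conditional probability at least $\rho^{\tau+1}$, which proves (4). ■

*Proof of Theorem 1:* Appending zero rows changes nothing. In case (i), take $m=\lfloor(1-\epsilon)k\Lambda\rfloor$ and $\tau=\lfloor(1-\epsilon/4)\Lambda\rfloor$. In case (ii), assume $m\ge k$ and take $\tau=w$, $\epsilon=1/2$. In both cases Lemma 1 has at most $(1-3\epsilon/4)k$ exceptions.

Let $S_p$ contain each column independently with probability $p$. The function $g(p)=\Pr(S_p\text{ is safe})$ is non-increasing. Put

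$$p_0=(1-\epsilon/2)k/n,\qquad p_1=(1-\epsilon/4)k/n.$$

Since $|S_{p_1}|\le k$ with probability $1-o(1)$, it suffices to prove $g(p_1)\to0$.

Fix an integer $T\ge1$ and let

$$h(p)=\Pr\big(S_p\text{ is safe and }|I(S_p)|\ge n/T\big).$$

For $p\in[p_0,p_1]$, let $N$ count the $i\in S_p$ for which $S_p\setminus\{i\}$ is safe and $i\in I(S_p\setminus\{i\})$. Lemma 1 and $\mathrm{Var}|S_p|\le k$ give

$$\mathbb EN\ge g(p)\,\epsilon k/4-\sqrt k.$$

On the other hand, conditioning on all coordinates except $i$ and summing over $i$ gives

$$\mathbb EN=\frac p{1-p}\,\mathbb E\big[\mathbf 1\{S_p\text{ safe}\}\,|I(S_p)|\big]\le2k\Big(h(p)+\frac1T\Big).$$

Consequently,

$$h(p)\ge\frac{\epsilon}{8}g(p_1)-\frac1T-\frac1{\sqrt k}. \tag{5}$$

Apply Lemma 3 with $q=(p_1-p_0)/T$ and $s=\lfloor n/(2Tm)\rfloor$. In both cases $n/m\to\infty$, so for large $k$,

$$qs\ge\frac{\epsilon k}{16T^2m},\qquad \rho\ge1-e^{-qs}\ge\frac{\epsilon k}{32T^2m}.$$

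In case (i), eventually $\rho\ge1/\ln k$, so the exponent in (4) has magnitude $\Omega(k^{\epsilon/4}/\ln k)$. In case (ii) its magnitude is $\Omega(k^{w+1}/m^w)$. Either way, the right side of (4) is some $\xi=o(1)$.

The set $S_p\cup Z$ is distributed as $S_{p+q-pq}$, and it can be safe only if $S_p$ is safe. Therefore

$$g(p+q)\le g(p)-h(p)+\xi.$$

Sum this over $p=p_0,p_0+q,\dots,p_1-q$ and use (5). The result is

$$g(p_1)\le\frac8\epsilon\Big(\frac2T+\frac1{\sqrt k}+\xi\Big).$$

Let $k\to\infty$ and then $T\to\infty$. ■

Theorem 1 does not cover priorities computed from $y$. Some restriction of this kind is unavoidable, because a decoder could otherwise solve the whole problem before writing any estimate.

## IV. A MATCHING SUFFICIENT NUMBER OF SAMPLES

We keep the row replication of [1], but test whole blocks and place them according to Walzer's spatially coupled hypergraphs.

Fix $d\ge3$ and $\zeta>0$. A random edge on the vertices $\{0,\dots,N-1\}$ is

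$$\big\{\lfloor(\sigma+o_j)N/(\zeta+1)\rfloor: j\in[d]\big\},$$

where $\sigma\in[\frac12,\zeta+\frac12)$ and $o_1,\dots,o_d\in[-\frac12,\frac12]$ are independent and uniform. A hypergraph is *peelable* if every non-empty subfamily of its edges covers some vertex exactly once.

We use [15, Theorem 1.2(i)]. Let $c_d^*$ be the orientability threshold of random $d$-uniform hypergraphs, which tends to 1 as $d\to\infty$. For every $c<c_d^*$, the hypergraph with $\lfloor cN\zeta/(\zeta+1)\rfloor$ independent edges as above is peelable with probability $1-o(1)$ as $N\to\infty$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. For large $k$ and every $n\ge k$, there are a random matrix with $m\le(1+\epsilon)k\Lambda$, almost surely in general position, and an alignment decoder with equal ranks, such that each fixed $k$-set is safe with probability $1-o(1)$.*

*Proof:* Put $N=\lceil(1+\epsilon/3)k\rceil$ and $Q=\lceil(1+\epsilon/3)\Lambda\rceil$. Choose constants $d,\zeta$ and $c<c^*_d$ with $c\zeta/(\zeta+1)\ge1/(1+\epsilon/3)$.

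Give each vertex a block of $Q$ rows, so that $m=NQ\le(1+\epsilon)k\Lambda$ for large $k$. Give each column an independent random edge, and independent Gaussian entries in the blocks of that edge. The tests are the pairs $(i,l)$ in which $l$ is a block of column $i$. Almost surely, any set of at most $Q$ columns meeting a block is independent on that block.

Fix $S$. Its edges are peelable with probability $1-o(1)$. An edge contains a given vertex with probability at most $d(\zeta+1)/N$. So the probability that some block meets $Q$ or more columns of $S$ is at most

$$N\,\frac{(d(\zeta+1))^Q}{Q!}=k^{-\epsilon/3+o(1)}.$$

Assume that neither failure occurs, that $x$ is supported in $S$, and that all steps so far were correct. If $(i,l)$ fires, then $P_{l,R}x_R-\alpha P_{l,i}=0$ is a relation among at most $Q$ columns of the block. It must be trivial, so $R\cap\omega_l=\{i\}$ and $\alpha=x_i$. This step is therefore correct too. By peelability, some test fires as long as $R\ne\emptyset$. ■

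## V. SECTIONAL RECOVERY BY REVISING ESTIMATES

Choose distinct real numbers $\theta_1,\dots,\theta_n$. A *bin* of height $H$ is a block of $H$ rows in which column $i$ equals $(1,\theta_i,\dots,\theta_i^{H-1})^T$ if it belongs to the bin, and zero otherwise. Any $H$ columns of a bin are independent.

For $r\le H/2$, let $\mathrm{Dec}_r(b,y')$ be the unique vector with at most $r$ non-zeros, supported on the columns of bin $b$, whose samples in $b$ agree with $y'$. It is defined to be zero if no such vector exists. We call its evaluation a *local solve*. Prony's method [2] reduces it to linear algebra and to finding the roots of one polynomial of degree at most $r$.

With $\theta_i=i$ and bounded $H$, the entries are integers of $O(\log n)$ bits. A local solve then takes $O(\log n)$ arithmetic operations and comparisons, using bisection with Sturm sequences. We assume exact arithmetic and unit-cost access to the bins of a given column.

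**Theorem 3.** *Fix $\epsilon\in(0,1]$ and an integer $D\ge3$. For large $k$ and every $n\ge k$, there is a random matrix with*

$$m\le(2+\epsilon)k$$

*and $O(D\epsilon^{-4}\log^2(D/\epsilon))$ non-zeros per column that has the following property. For each fixed $k$-set $S$, with probability $1-O(k^{1-D})$, Algorithm 2 recovers every signal supported in $S$. It uses $O(k)$ local solves of bounded size and $O(k)$ other operations. The constants in the probability and cost bounds depend only on $\epsilon$ and $D$.*

No decoder can improve the factor 2 when $n\ge2k$. If each support succeeds with probability above $1/2$, then two disjoint supports succeed for the same matrix. Their $2k$ columns must be independent, since otherwise two different recoverable signals would have the same samples.

### A. The matrix and the decoder

For an integer $u$, put

$$L=64D(u+1),\qquad t=64(D+L),\qquad Q=t+64t(u+1), \tag{6}$$

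and let $\beta=e^{-\epsilon^2u/60}$ and $\kappa=4Q/\epsilon$. Since $Q=O(Du^2)$, we can choose $u=O(\epsilon^{-2}\log(D/\epsilon))$ so that

$$4e\beta\kappa^3\le1. \tag{7}$$

The matrix has $\lceil(1+\epsilon/4)k/u\rceil$ *front* bins of height $2u$. It also has $B=\lceil\epsilon k/(8Q)\rceil$ *left* bins and $B$ *right* bins, all of height $Q$. The left and right bins together are the *back* bins. Each column independently joins one uniformly random bin of each of the three kinds. Its weight is at most $2u+2Q$, and

$$m\le(2+3\epsilon/4)k+2u+2Q\le(2+\epsilon)k$$

for large $k$.

A large front structure with a small "backyard" is a familiar layout in hashing; see [9] for a use in sketches. Front bins alone would suffice if $u$ were of order $\epsilon^{-2}\log k$. With constant $u$, a constant fraction of them are overloaded and may return false solutions. The back bins correct these, but they can be deceived in turn.

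To keep false corrections from accumulating on a few bins, we store all corrections in lists of bounded length and discard the overflow.

> **Inputs:** $P$ and $y$
> **Output:** $\hat x$
> 1) Set $a=0$. Give each back bin an empty list.
> 2) For each front bin $b$, compute $z^b=\mathrm{Dec}_u(b,y-Pa)$. Set $\hat x=a+\sum_bz^b$.
> 3) For each back bin $v$, compute $c^v=\mathrm{Dec}_t(v,y-P\hat x)$. If all $c^v$ vanish, stop.
> 4) Keeping $\hat x$ and the $c^v$ fixed, do the following for each pair $(v,i)$ with $c_i^v\ne0$:
>  (a) *Write* $a_i\leftarrow\hat x_i+c^v_i$. Remove $i$ from any list containing it, and append it to the list of its left bin.
>  (b) If that list has more than $L$ entries, move each entry to the list of its right bin.
>  (c) Empty every right list with more than $L$ entries, and *erase* each of its entries $j$ by setting $a_j=0$.
> 5) Go to 2.

Algorithm 2. A decoder that revises its estimates.

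One pass through steps 2–4 is a *round*. Emptying a list in (b) or (c) is a *flush*. Between rounds, every list has at most $L$ entries, and every non-zero coordinate of $a$ is listed at one of its two back bins.

### B. A sufficient condition on the support

A set $U$ of back bins *covers* a column if it contains both back bins of that column. Let $f^*$ be the number of elements of $S$ whose front bin contains more than $u$ elements of $S$. We use the condition:

**(C)** Every set $U$ of at most $f^*$ back bins covers at most $D|U|$ columns of $S$.

**Lemma 4.** *For each fixed $k$-set $S$, condition (C) holds with probability $1-O(k^{1-D})$.*

*Proof:* The number of other elements of $S$ sharing a front bin with a given element is binomial, with mean at most $u/(1+\epsilon/4)$. By the Chernoff bound it reaches $u$ with probability at most $\beta$. Hence $\mathbb Ef^*\le\beta k$. Moving one element to another front bin changes $f^*$ by at most $u+1$. By McDiarmid's inequality, $f^*\le2\beta k$ except with probability $e^{-\Omega(k)}$.

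Put $N=2B$, so that $k\le\kappa N$. A given set of $j$ back bins covers a column with probability at most $(j/N)^2$. The probability that some such set covers at least $Dj$ columns of $S$ is thus at most

$$\Big(\frac{eN}j\Big)^j\Big(\frac{ek}{Dj}\Big)^{Dj}\Big(\frac jN\Big)^{2Dj}\le\phi_j^{\,j},\qquad \phi_j=e\kappa^D\Big(\frac jN\Big)^{D-1}.$$

For $j\le2\beta k$, inequality (7) gives $\phi_j\le(2e\beta\kappa^3)^{D-1}\le1/2$. The sum over these $j$ is at most $\sum_{j\ge1}2^{1-j}\phi_j=O(k^{1-D})$. ■

**Lemma 5.** *If (C) holds, Algorithm 2 recovers every $x$ supported in $S$, within the cost stated in Theorem 3.*

*Proof:* At the start of round $j$, call a front bin *overfull* if $x-a$ has more than $u$ non-zeros in it. Let $E$ be the set of non-zero coordinates of $x-a$ in overfull bins, and put $f_j=|E|$. We prove by induction that, for every round $J$ that is reached,

$$F_J:=f_1+\dots+f_J\le4f^*. \tag{8}$$

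Initially $a=0$, so $f_1\le f^*$. Assume (8), and consider a round $j\le J$. Let $R$ now denote the support of $x-\hat x$ after step 2.

*Front bins.* In a bin that is not overfull, $\hat x=x$. In an overfull bin $b$, write $E_b$ and $R_b$ for the parts of $E$ and $R$ in $b$. They differ only inside the support of $z^b$, so $|R_b|\le|E_b|+u\le2|E_b|$.

If $z^b=0$, then $R_b=E_b$. Otherwise the restriction of $x-\hat x$ to $b$ is a non-zero kernel vector of the bin. Then $|R_b|>2u$, and hence $|E_b\cap R_b|>u\ge|E_b\setminus R_b|$. Summing over the bins gives

$$|R|\le2f_j,\qquad|E\setminus R|\le f_j/2. \tag{9}$$

*Writes.* Let $d_v$ be the number of elements of $R$ in the back bin $v$. By (9), $\sum_vd_v\le4f_j$. If $d_v\le t$, then $c^v$ is the restriction of $x-\hat x$ to $v$. If $d_v>t$, then $c^v$ has at most $t<d_v$ non-zeros. The round therefore has at most $4f_j$ writes.

Call a write *false* if it assigns a value other than $x_i$. If $v$ makes a false write, then $c^v$ differs from the restriction of $x-\hat x$ but has the same samples in $v$. This forces $d_v>Q-t$. By (6), the number of false writes is at most

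$$t\cdot\frac{4f_j}{Q-t}=\frac{f_j}{16(u+1)}. \tag{10}$$

*Progress.* The set $U=\{v:d_v>t\}$ has size at most $4f_j/t\le f^*$. Every element of $E$ lies in $S$ or in the support of $a$. By (C) and the bound on list lengths, $U$ covers at most

$$(D+L)|U|\le f_j/16$$

elements of $E$. Every element of $E\cap R$ not covered by $U$ is written. Together with (9), this shows that

$$\text{at most } 9f_j/16 \text{ elements of } E \text{ are not written in round } j. \tag{11}$$

Let $\nu_j$ count the erasures of indices in $S$ during the round. Let $X$ consist of those indices and of all indices that receive a false write. An index outside $X$ that is written or erased ends the round with $a_i=x_i$.

A front bin that was not overfull can therefore become overfull only if it meets $X$. It then contributes at most $u$ coordinates outside $X$ to $f_{j+1}$. By (10) and (11),

$$f_{j+1}\le\frac9{16}f_j+(u+1)|X|\le\frac58f_j+(u+1)\nu_j. \tag{12}$$

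*Erasures.* We bound these over all rounds together. The comparison with a fixed orientation is in the spirit of Brodal and Fagerberg [17].

Each write creates one list entry, and an entry takes part in at most two flushes. Each flush involves more than $L$ entries. So the first $J$ rounds contain at most $8F_J/L\le f^*$ flushes.

Let $W$ be the set of bins flushed in these rounds. Condition (C) applies to every subset of $W$. By Hall's theorem, each column of $S$ covered by $W$ can be assigned to one of its two back bins so that no bin receives more than $D$ columns.

An erased entry has taken part in a flush at its left bin and in a flush at its right bin. If its index is in $S$, charge the erasure to the one of these two flushes that occurred at its assigned bin. A flush contains each index at most once, so it is charged at most $D$ times. Hence

$$\sum_{j\le J}\nu_j\le\frac{8DF_J}L=\frac{F_J}{8(u+1)}. \tag{13}$$

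Summing (12) and applying (13) gives

$$F_{J+1}\le f_1+\frac58F_J+\frac18F_J\le4f^*.$$

This completes the induction.

*Termination.* If $f_j>0$, then (11) shows that a write occurs, so the algorithm does not stop. If $f_j=0$, then $\hat x=x$ and it stops. By (8), a round with $f_j=0$ must be reached.

*Cost.* Since $f^*\le k$, there are at most $4k+1$ rounds, $16k$ writes and $16k$ erasures. Store $a$ in the lists, store each $z^b$ with its bin, and update the residual samples incrementally. After the first round, a front bin must be solved again only if $a$ has changed in it. A back bin must be solved only if its residual is non-zero. We keep a list of these bins, and there are at most $4f_j$ of them in round $j$. Every list operation and every update has bounded cost. The totals are $O(k)$ local solves and $O(k)$ other operations. ■

Lemmas 4 and 5 prove Theorem 3.

## VI. CONCLUSION

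For sectional recovery with $n\ge k\ln k$, the optimal number of samples for alignment decoders satisfying (H) is $(1+o(1))k\ln k/\ln\ln k$. The bound of [1] can thus be made independent of $n$, but it cannot be brought down to $O(k)$ within this class. A decoder that revises its estimates needs only $(2+\epsilon)k$ samples and constant column weight.

These results concern noiseless samples and exact arithmetic. The constants in (6) were chosen for a short proof and are far from practical. We leave open the best dependence of the column weight on $\epsilon$, and the sample cost of alignment decoders whose order adapts to the outcomes of earlier tests.

## REFERENCES

[1] A. Abdolhosseini Moghadam and H. Radha, "On combinatorial approaches to compressed sensing".

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[3] S. Jafarpour, W. Xu, B. Hassibi and R. Calderbank, "Efficient and robust compressed sensing using optimized expander graphs", IEEE Trans. Inf. Theory, 55(9), 2009.

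[4] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery", arXiv:0804.4666.

[5] M. T. Goodrich and M. Mitzenmacher, "Invertible Bloom lookup tables", Allerton Conference, 2011.

[6] M. Bakshi, S. Jaggi, S. Cai and M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits", arXiv:1207.2335.

[7] X. Li, D. Yin, S. Pawar, R. Pedarsani and K. Ramchandran, "Sub-linear time support recovery for compressed sensing using sparse-graph codes", arXiv:1412.7646.

[8] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension", Discrete Comput. Geom., 35, 2006.

[9] J. Klausen, R. Pagh and S. Walzer, "Stuffed IBLTs: Optimal linear multiset sketches", arXiv:2609.17487.

[10] R. Xu, K. Zhou, J. Xu, J. Guo, B. Xian, K. Yang, Y. Cui and T. Yang, "Toward optimal time-space tradeoffs for set reconciliation", arXiv:2609.14442.

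[11] J. B. T. Houen, R. Pagh and S. Walzer, "Simple set sketching", arXiv:2211.03683.

[12] Y.-Y. Jian, H. D. Pfister and K. R. Narayanan, "Approaching capacity at high-rates with iterative hard-decision decoding", arXiv:1202.6095.

[13] C. Häger and H. D. Pfister, "Approaching miscorrection-free performance of product and generalized product codes", arXiv:1711.07805.

[14] M. Sipser and D. A. Spielman, "Expander codes", IEEE Trans. Inf. Theory, 42(6), 1996.

[15] S. Walzer, "Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures", SODA 2021, arXiv:2001.10500.

[16] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems", Math. Programming, 82, 1998.

[17] G. S. Brodal and R. Fagerberg, "Dynamic representations of sparse graphs", WADS 1999.
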